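# A short proof of the differentiability of the L¹-tracking functional in the planar Robin inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $L^1$ distance $\mathcal F(\varphi)$ between the solution of a Robin problem with coefficient $\varphi$ and the exact boundary data produced by a coefficient $\varphi_{inv}$. The domain is a planar $\mathcal C^{1,\beta}$ Jordan domain, the prescribed flux is nonzero, and the coefficients are bounded, nonnegative and nonzero. We give a short proof of the theorem of Chaabane, Ferchichi and Kunisch that $\mathcal F$ is Fréchet differentiable at every $\varphi\ne\varphi_{inv}$. We also show that the derivative is continuous there and that $\varphi_{inv}$ has to be excluded.

The proof combines an identity for the absolute value with a Fourier series argument on the circle. It uses no maximum principle and no positivity or monotonicity of the state, so the flux may change sign. The same identity gives Newton differentiability for arbitrary $L^1$ data.

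## Introduction

Throughout, $\Omega\subset\mathbb R^2$ is the interior of a Jordan curve of class $\mathcal C^{1,\beta}$, $0<\beta<1$. Up to a set of length zero, $\partial\Omega$ is the disjoint union of measurable sets $\Gamma_1$ and $\Gamma_2$ of positive length. We fix a measurable set $M\subset\Gamma_1$ of positive length and a flux $\Phi\in L^2(\Gamma_1)$, $\Phi\not\equiv0$. For a coefficient in

$$\Phi_{ad}=\{\varphi\in L^\infty(\Gamma_2):\ \varphi\ge0 \text{ a.e.},\ \varphi\not\equiv0\},$$

the state $u_\varphi\in H^1(\Omega)$ is the weak solution of

$$(RP)\quad\begin{cases}\Delta u=0&\text{in }\Omega,\\ \partial_n u=\Phi&\text{on }\Gamma_1,\\ \partial_n u+\varphi u=0&\text{on }\Gamma_2.\end{cases}$$

Its distance to data $f\in L^1(M)$ is measured by

$$\mathcal F(\varphi)=\int_M|u_\varphi-f|.$$

In the Robin inverse problem the data are exact, that is, $f=u_{\varphi_{inv}}|_M$ for some $\varphi_{inv}\in\Phi_{ad}$. For such data and every $\varphi\in\Phi_{ad}\setminus\{\varphi_{inv}\}$, we prove in Theorem 2 that

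$$\mathcal F(\varphi+h)=\mathcal F(\varphi)+\int_M \operatorname{sign}(u_\varphi-f)\,u^1_\varphi(h)+o(\|h\|_\infty).\tag{1}$$

Here $u^1_\varphi$ is the derivative of the state, $\|\cdot\|_\infty$ is the norm of $L^\infty(\Gamma_2)$, and $\operatorname{sign}0=0$.

This is the main result of Chaabane, Ferchichi and Kunisch [3, Theorem 10], announced in [2]. They assume in addition that $\Gamma_1$, $\Gamma_2$ and $M$ are arcs and that $\Phi$ is continuous and nonnegative. The limit formula in their statement stands for (1), as their proof shows. The condition $\varphi\neq\varphi_{inv}$ is not printed in that statement, but their proof uses it through [3, Lemma 4]. We show that the statement is false without it.

Section 1 differentiates the state. Section 2 estimates the error made in linearizing the absolute value, which also gives the Newton differentiability result [3, Theorem 4]. Section 3 shows that $u_\varphi\ne f$ almost everywhere on $M$ when the data are exact and $\varphi\ne\varphi_{inv}$, and deduces (1). Apart from basic facts on Sobolev spaces and Fourier series, we quote only the classical boundary regularity of the Riemann map, which serves as a change of variables.

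The proof in [2, 3] is the only published proof of (1) that we know. It starts from the finiteness of the set $\{x\in M:u_\varphi(x)=f(x)\}$, for which [3] refers to a separate report. It then derives positivity, monotonicity and a pointwise bound for the derivative of the state from Hopf's maximum principle and density arguments. Finally it cuts $M$ into arcs and estimates the remainder on each. None of these steps is needed here.

The ideas that replace them have the following sources.

- Gâteaux differentiability of the $L^1$ norm at functions that are nonzero almost everywhere is classical; see [4, Theorem 3.3]. Making the remainder small by using a stronger norm on the increment is familiar from semismooth Newton methods [6, 8].
- Lemma 3 is a special case of a theorem of Baratchart, Bourgeois and Leblond [1, Theorem 4.2], who recall that it was known earlier for $\mathcal C^1$ functions on the closed disc. From [1] we take the use of the tangential derivative on the zero set, and the idea of applying unique continuation twice (Lemma 4). Their proof covers Lipschitz domains and variable conductivities, and relies on Hardy–Smirnov classes and regularity theory for the Neumann problem. In our setting a computation of Fourier coefficients replaces this theory.
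- Step 3 of Lemma 3 is the uniqueness theorem of F. and M. Riesz. We include its short invariant subspace proof, for which see Helson [5].

## 1 Smooth dependence of the state on $\varphi$

For $\varphi,h\in L^\infty(\Gamma_2)$, define operators $A_\varphi,B_h:H^1(\Omega)\to H^1(\Omega)'$ and a functional $L\in H^1(\Omega)'$ by

$$\langle A_\varphi u,v\rangle=\int_\Omega\nabla u\cdot\nabla v+\int_{\Gamma_2}\varphi uv,\qquad \langle B_hu,v\rangle=\int_{\Gamma_2}huv,\qquad \langle L,v\rangle=\int_{\Gamma_1}\Phi v.$$

They are bounded because the trace map $H^1(\Omega)\to L^2(\partial\Omega)$ is bounded. The weak form of (RP) is $A_\varphi u_\varphi=L$. This equation defines $u_\varphi$, and hence $\mathcal F(\varphi)$, on the set

$$\mathcal U=\{\varphi\in L^\infty(\Gamma_2):\ A_\varphi\text{ is invertible}\}.$$

Working in $\mathcal U$ lets us treat interior and boundary points of $\Phi_{ad}$ together.

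**Lemma 1** *The set $\mathcal U$ is open and contains $\Phi_{ad}$. The map $\varphi\mapsto u_\varphi$ is of class $\mathcal C^1$ from $\mathcal U$ to $H^1(\Omega)$. Its derivative $u^1_\varphi$ and its increments satisfy*

$$A_\varphi\,u^1_\varphi(h)=-B_hu_\varphi,\qquad A_\psi(u_\psi-u_\varphi)=-B_{\psi-\varphi}\,u_\varphi.\tag{2}$$

**Proof:** Let $\varphi\in\Phi_{ad}$. If $A_\varphi$ were not coercive, there would be unit vectors $v_n\in H^1(\Omega)$ with $\langle A_\varphi v_n,v_n\rangle\to0$. Then $\nabla v_n\to0$ in $L^2$, and by Rellich's theorem a subsequence converges in $H^1(\Omega)$ to a constant $c\neq0$. This gives $c^2\int_{\Gamma_2}\varphi=0$, which is impossible. So $\varphi\in\mathcal U$ by the Lax–Milgram theorem.

Since $A_{\varphi+h}=A_\varphi+B_h$, the map $\varphi\mapsto A_\varphi$ is continuous and affine. The invertible operators form an open set, on which inversion is $\mathcal C^1$ with derivative $B\mapsto-A^{-1}BA^{-1}$ at $A$. This proves every assertion except the second identity in (2), which follows from $A_\psi u_\psi=A_\varphi u_\varphi$. ■

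## 2 Linearization of the absolute value and Newton differentiability

In this section $f\in L^1(M)$ is arbitrary, and $M$ could be any measurable subset of $\partial\Omega$. For $\varphi,\psi\in\mathcal U$ we write, on $M$,

$$r_\varphi=u_\varphi-f,\qquad s_\varphi=\operatorname{sign}r_\varphi,\qquad S_\varphi=\{x\in M:\ r_\varphi(x)=0\},$$

$$R(\varphi,\psi)=|r_\psi|-|r_\varphi|-s_\varphi(u_\psi-u_\varphi)=|r_\psi|-s_\varphi r_\psi\ \ge\ 0.$$

**Lemma 2** *Fix $\varphi\in\mathcal U$. As $\psi\to\varphi$, we have $s_\psi\to s_\varphi$ in $L^2(M\setminus S_\varphi)$. Moreover, the integrals of $R(\varphi,\psi)$ and of $R(\psi,\varphi)$ over $M\setminus S_\varphi$ are $o(\|\psi-\varphi\|_\infty)$.*

**Proof:** By Lemma 1, $\|u_\psi-u_\varphi\|_{L^2(M)}=O(\|\psi-\varphi\|_\infty)$. Hence every sequence $\psi_n\to\varphi$ has a subsequence along which $r_{\psi_n}\to r_\varphi$ a.e. on $M$. Along it, $s_{\psi_n}\to s_\varphi$ a.e. on $M\setminus S_\varphi$. Dominated convergence gives the first assertion.

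The two remainders are nonnegative, and

$$R(\varphi,\psi)+R(\psi,\varphi)=(s_\psi-s_\varphi)(u_\psi-u_\varphi).\tag{3}$$

So each of the two integrals is at most

$$\|s_\psi-s_\varphi\|_{L^2(M\setminus S_\varphi)}\,\|u_\psi-u_\varphi\|_{L^2(M)}=o(\|\psi-\varphi\|_\infty).\qquad■$$

The following consequence is not needed for (1).

**Theorem 1** *For any $f\in L^1(M)$, the map $\varphi\mapsto|u_\varphi-f|$ is Newton differentiable from $\mathcal U$ to $L^1(M)$, with generalized derivative $G(\varphi)h=s_\varphi u^1_\varphi(h)$. That is, for every $\varphi\in\mathcal U$,*

$$\big\|\,|r_{\varphi+h}|-|r_\varphi|-G(\varphi+h)h\,\big\|_{L^1(M)}=o(\|h\|_\infty).$$

**Proof:** With $\psi=\varphi+h$, the function inside the norm equals

$$-R(\psi,\varphi)+s_\psi\big(u_\psi-u_\varphi-u^1_\psi(h)\big).$$

The first term vanishes on $S_\varphi$, so its $L^1(M)$ norm is $o(\|h\|_\infty)$ by Lemma 2. The same bound holds for the second term because the state map is $\mathcal C^1$. ■

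## 3 Exact data: the Robin inverse problem

### 3.1 Cauchy data vanishing on a set of positive length

We say that a real function $w\in H^1(\Omega)$ is *harmonic with flux* $q$ if $q\in L^2(\partial\Omega)$ is real and

$$\int_\Omega\nabla w\cdot\nabla v=\int_{\partial\Omega}qv\qquad\text{for all }v\in H^1(\Omega).\tag{4}$$

**Lemma 3** *Let $w$ be harmonic with flux $q$. If $w=q=0$ a.e. on a set $E\subset\partial\Omega$ of positive length, then $w=0$ in $\Omega$ and $q=0$ a.e. on $\partial\Omega$.*

**Proof:**

*Step 1: reduction to the disc.* By the Kellogg–Warschawski theorem [7, Theorems 2.6 and 3.5], a conformal map $\kappa$ of the unit disc onto a $\mathcal C^{1,\beta}$ Jordan domain extends to a $\mathcal C^1$ diffeomorphism of the closures. Composition with $\kappa$ therefore preserves $H^1$, traces and boundary null sets. By conformality it also preserves the left side of (4). Replacing $w$, $q$, $E$ by $w\circ\kappa$, $|\kappa'|\,(q\circ\kappa)$, $\kappa^{-1}(E)$, we may assume that $\Omega$ is the unit disc.

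*Step 2: Fourier coefficients.* For $k\in\mathbb Z$, the harmonic polynomial $v=\rho^{|k|}e^{-ik\theta}$, written in polar coordinates, satisfies $\partial_nv=|k|v$ on the circle. Insert its real and imaginary parts in (4) and apply Green's formula. This gives

$$\hat q(k)=|k|\,\hat w(k),$$

where $\hat w(k)$ are the Fourier coefficients of the trace of $w$. Thus $\sum k^2|\hat w(k)|^2<\infty$, so the trace has an absolutely continuous representative with $w'=dw/d\theta\in L^2$. The function $g=q-iw'$ satisfies

$$\hat g(k)=(|k|+k)\,\hat w(k)=0\qquad\text{for }k<0.$$

At a non-isolated zero of the trace, $w'$ is zero if it exists. Since the isolated zeros are countable, $w'=0$ a.e. on $E$. So $g$ belongs to

$$K=\{p\in L^2(\partial\Omega;\mathbb C):\ p=0\text{ a.e. on }E,\ \ \hat p(k)=0\text{ for all }k<0\}.$$

*Step 3: $K=\{0\}$.* The space $K$ is closed, and $e^{i\theta}K$ is a closed subspace of $K$. Suppose that $K\neq\{0\}$. Then $e^{i\theta}K\ne K$, because the lowest frequency occurring in $K$ does not occur in $e^{i\theta}K$. Choose $p\in K\setminus\{0\}$ orthogonal to $e^{i\theta}K$. For $k\ge1$ we have $e^{ik\theta}p\in e^{i\theta}K$, and therefore

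$$\int_0^{2\pi}|p|^2e^{ik\theta}\,d\theta=0.$$

By conjugation this also holds for $k\le-1$. Hence $|p|^2$ is constant. As it vanishes on $E$, we get $p=0$, a contradiction.

It follows that $q=\operatorname{Re}g=0$. Taking $v=w$ in (4) shows that $w$ is constant, and the constant is zero because $w=0$ on $E$. ■

### 3.2 The set $S_\varphi$ has length zero for $\varphi\neq\varphi_{inv}$

**Lemma 4** *Let $\varphi,\psi\in\mathcal U$ and $h\in L^\infty(\Gamma_2)$, $h\not\equiv0$. Then the solution $w$ of $A_\psi w=-B_hu_\varphi$ is nonzero a.e. on $\Gamma_1$.*

**Proof:** The function $w$ is harmonic with flux $0$ on $\Gamma_1$ and $-\psi w-hu_\varphi$ on $\Gamma_2$. Suppose that it vanishes on a subset of $\Gamma_1$ of positive length. By Lemma 3, both $w$ and its flux are zero, so $hu_\varphi=0$ a.e. on $\Gamma_2$.

Now $u_\varphi$ is harmonic with flux $\Phi$ on $\Gamma_1$ and $-\varphi u_\varphi$ on $\Gamma_2$. Both $u_\varphi$ and this flux vanish a.e. on $\{h\neq0\}$, a set of positive length. Lemma 3 gives $\Phi\equiv0$, contrary to our assumption. ■

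By (2), the lemma applies to $w=u^1_\varphi(h)$ for $h\not\equiv0$, and to $w=u_\psi-u_\varphi$ for $\psi\neq\varphi$. The second case contains the identifiability result [3, Theorem 5]. With $\psi=\varphi_{inv}$, it shows that for exact data $S_\varphi$ has length zero whenever $\varphi\ne\varphi_{inv}$.

### 3.3 Fréchet differentiability of $\mathcal F$

**Theorem 2** *Let $\Omega,\Gamma_1,\Gamma_2,M,\Phi$ be as in the Introduction, and let $f=u_{\varphi_{inv}}|_M$ with $\varphi_{inv}\in\Phi_{ad}$.*

*(a) The functional $\mathcal F$ is continuously Fréchet differentiable on the open set $\mathcal U\setminus\{\varphi_{inv}\}$, with*

$$D\mathcal F_\varphi(h)=\int_M\operatorname{sign}(u_\varphi-f)\,u^1_\varphi(h).$$

*In particular, (1) holds at every $\varphi\in\Phi_{ad}\setminus\{\varphi_{inv}\}$, whether or not $\varphi$ is interior to $\Phi_{ad}$.*

*(b) At $\varphi_{inv}$, the functional $\mathcal F:\mathcal U\to\mathbb R$ is not Gâteaux differentiable, and (1) fails even for increments with $\varphi_{inv}+h\in\Phi_{ad}$.*

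**Proof:** (a) Let $\varphi\in\mathcal U\setminus\{\varphi_{inv}\}$. By Lemma 4, $S_\varphi$ has length zero, so Lemma 2 holds with $M$ in place of $M\setminus S_\varphi$. For small $h$ and $\psi=\varphi+h$,

$$\mathcal F(\psi)-\mathcal F(\varphi)-\int_Ms_\varphi u^1_\varphi(h)=\int_MR(\varphi,\psi)+\int_Ms_\varphi\big(u_\psi-u_\varphi-u^1_\varphi(h)\big).$$

The two terms on the right are $o(\|h\|_\infty)$ by Lemmas 2 and 1 respectively. This proves differentiability and the formula. The same lemmas show that, as $\psi\to\varphi$, we have $s_\psi\to s_\varphi$ in $L^2(M)$ and $u^1_\psi\to u^1_\varphi$ in $\mathcal L(L^\infty(\Gamma_2),L^2(M))$. Hence $D\mathcal F_\psi\to D\mathcal F_\varphi$ in norm.

(b) For a real constant $t\to0$, Lemma 1 gives

$$\mathcal F(\varphi_{inv}+t)=c\,|t|+o(|t|),\qquad c=\int_M|u^1_{\varphi_{inv}}(1)|.$$

By Lemma 4, $c>0$, so this function of $t$ has no derivative at $0$. For $t>0$ the coefficient $\varphi_{inv}+t$ lies in $\Phi_{ad}$, and (1) would force $c=0$. ■

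**Conclusion:** For exact data and $\varphi\neq\varphi_{inv}$, the differentiability of $\mathcal F$ follows from the identity (3) once the residual is known to be nonzero almost everywhere on $M$. The dimension two and the $\mathcal C^{1,\beta}$ regularity are needed only for this last fact, through Lemma 3. The sign of the flux and the connectedness of $\Gamma_1$, $\Gamma_2$ and $M$ play no role.
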